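\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eop}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}[Proposition]{Theorem}

\begin{document}
\title{Gambling with Quantum Side Information\\ and Sandwiched R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler whose side information is a finite-dimensional quantum system bets on a horse race whose result is announced in stages. For power utilities with exponent $\beta\in[-1,1)$ and a suitable schedule of announcements, her optimal utility is shown to be given by a conditional sandwiched R\'enyi divergence of order $1/(1-\beta)$, up to a term that is negligible when many races are pooled. In the same range, the asymptotic value of a classical-quantum channel from an insider is its sandwiched R\'enyi capacity. Campbell's coding theorem is extended, for orders in $[1/2,1)$, to zero-error coding with quantum side information and classical feedback. For pure states, the range $\beta\le-1$ is also solved, including the risk-free limit.
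\end{abstract}

\section{Introduction}

A race is run among the horses of a finite set $\set X$. Horse $x$ wins with probability $p(x)$ and pays $o(x)>0$ for $1$. If $X$ is the winner and $B$ is the fraction of the gambler's wealth that rides on it, then her wealth is multiplied by $S=B\,o(X)$. Kelly \cite{Kelly} maximized $U_0[S]\triangleq\E[\log S]$, where logarithms are to base two. Bleuler, Lapidoth, and Pfister \cite{BLP} studied the utilities
\[
U_\beta[S]\triangleq\frac1\beta\log\E[S^\beta].
\]
Write $o(x)=c/r(x)$, where $r$ is a probability mass function (PMF), and for $\beta<1$ put $\alpha\triangleq1/(1-\beta)$. By \cite[Theorem~6]{BLP}, the best utility of a gambler who observes a random variable $Y$ is
\begin{equation}
\log c+\frac{\alpha}{\alpha-1}\log\sum_y p(y)\Bigl[\sum_x p(x|y)^\alpha r(x)^{1-\alpha}\Bigr]^{1/\alpha}.\label{eq:blp}
\end{equation}
The second term is their conditional R\'enyi divergence.

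We ask what side information is worth when $Y$ is a quantum system whose state $\rho_x$ depends on the winner. If the gambler measures once and then bets, \eqref{eq:blp} applies to the outcome; this is the setting of Ducuara and Skrzypczyk \cite{DS}. Gambling, however, is sequential: some bets are settled before others are placed. With classical side information that is given at the outset, this makes no difference, because a sequence of bets amounts to one bet on the final result. With quantum side information, each announcement tells the gambler how to measure next, and each measurement disturbs the system that she needs for her later bets. We resolve this tradeoff as follows.

\begin{enumerate}[a)]
\item For $\beta\in[-1,1)$ and the best schedule of announcements, the second term of \eqref{eq:blp} is replaced by its sandwiched version, up to an explicit remainder; see Theorem~\ref{thm:main}. The resulting orders, $\alpha\in[1/2,\infty)$, are all the finite orders at which the sandwiched divergence obeys data processing.
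\item The reason is that a gambler can approximately carry out any bet whose stakes are noncommuting operators; see Theorem~\ref{thm:operator}.
\item If Kelly's private wire is a classical-quantum channel and there are enough fair races to bet on, then its value per use for $\beta\in[-1,1)$ is its sandwiched R\'enyi capacity; see Theorem~\ref{thm:wire}. No special schedule is needed here: the races are simply run one after another.
\item For $\alpha\in[1/2,1)$, the sandwiched conditional entropy is, to first order, Campbell's cost \cite{Campbell} of describing $X$ without error to the holder of $Y$, when classical feedback is free; see Theorem~\ref{thm:coding}.
\item For pure states we also treat $\beta\in[-\infty,-1]$; see Theorem~\ref{thm:pure}. Over the trine channel, for example, the gambler can gain asymptotically one bit per use with certainty. If she must finish measuring before the first race, she can be certain of at most $\log(3/2)$; see Proposition~\ref{prop:trine}.
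\end{enumerate}

That announcements can unlock quantum side information is known from \cite{Locking}. For $\beta\ge0$, our first-order rates are those suggested by the coding theorems and strong converse exponents in \cite{DW,CHDH,Holevo,SW,MO}, since such a gambler can write off a failed measurement. The main new case is $\beta<0$. There, exponentially rare losses can dominate the utility, so the gambler has to continue with the damaged state after a wrong prediction.

Hanson, Katariya, Datta, and Wilde \cite{Guesswork} showed that sequential measurements do not help in the related guessing problem, where they obtained the sandwiched entropy as a lower bound. Orders in $(1/2,1)$ are known to govern certain strong converse exponents \cite{LiYao}, and a quantum Campbell theorem without side information appears in \cite{Bellomo}. Dalai, Girardi, and Lami \cite{DGL} showed that zero-error list codes for pure-state channels can fall short of the sphere-packing rate $R_\infty$ of \cite{Dalai}. Theorem~\ref{thm:pure} shows that a risk-free gambler attains this rate on every pure-state channel.

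Section~\ref{sec:prelim} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} and the Appendix contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $|\set X|\le2^N$ for an integer $N\ge1$, let the states $\rho_x$ act on a space $\set H$ of dimension $d<\infty$, and put
\[
\eta\triangleq\log(2N\log 2d).
\]
All measurements and random choices have finitely many outcomes. We write $U_{-\infty}[S]$ for the smallest value that $\log S$ takes with positive probability.

A \emph{schedule} is a sequence of successively finer partitions of $\set X$ that ends in singletons. It is published in advance and may be drawn at random, independently of $X$. At each stage, the bookie announces the cell that contains the winner. Before each announcement, the gambler may measure her system in any way, keeping the post-measurement state, and she divides her wealth among the subcells of the current cell. Wealth that she does not stake is discarded.

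The odds are consistent with $o$. A cell $\set C'$ pays $c/r(\set C')$ at the first stage, and later it pays $r(\set C)/r(\set C')$, where $\set C$ is the current cell. Hence $S=B\,o(X)$, where $B$ is now the product of the fractions staked on the announced cells. Let $V_\beta$ be the supremum of $U_\beta[S]$ over schedules and strategies.

Running a strategy against the announcements for the winner $x$ defines a measurement $\{M_{x,b}\}_b$ on $\set H$ whose outcome is the value $b$ of $B$. We write
\[
\Eop_x[f(B)]\triangleq\sum_b f(b)M_{x,b},
\]
so that $\E[f(B)|X=x]=\tr\rho_x\Eop_x[f(B)]$. An \emph{operator bet} is a family of operators $Z_x\ge0$ with $\sum_xZ_x\le I$. Every strategy satisfies
\begin{equation}
\sum_x\Eop_x[B]\le I.\label{eq:budget}
\end{equation}
Indeed, give the gambler any state $\sigma$, and draw each announcement with the probabilities given by her own stakes. The process then ends at $x$ with probability $\tr\sigma\Eop_x[B]$.

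The sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\[
\widetilde D_\alpha(\rho\|\sigma)\triangleq\frac1{\alpha-1}\log\tr\Bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Bigr)^\alpha,
\]
with the usual conventions on supports; at $\alpha=1$ it is the relative entropy. With $\rho_{XY}\triangleq\sum_xp(x)\proj x\otimes\rho_x$, define as in \cite{HT}
\[
\widetilde I_\alpha(\rho_{XY}\|r)\triangleq\inf_\sigma\widetilde D_\alpha(\rho_{XY}\|r\otimes\sigma),
\]
where the infimum is over states on $\set H$. For commuting $\rho_x$ and $\alpha\ge1/2$, this is the second term of \eqref{eq:blp}. The sandwiched conditional entropy $\widetilde H_\alpha(X|Y)$ is $\log|\set X|-\widetilde I_\alpha(\rho_{XY}\|r)$ with $r$ uniform.

We use four known facts for $\alpha\ge1/2$. First, $\widetilde D_\alpha$ does not increase under measurements \cite{FL}. Second, $\widetilde I_\alpha$ is additive on tensor products \cite[Lemma~7]{HT}. Third, if $\tau$ has $v$ spectral projectors $\Pi_i$ and $\hat\rho\triangleq\sum_i\Pi_i\rho\Pi_i$, then \cite[Lemma~3]{HT}
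\begin{equation}
\widetilde D_\alpha(\rho\|\tau)\le\widetilde D_\alpha(\hat\rho\|\tau)+2\log v.\label{eq:pinch}
\end{equation}
Fourth, the sandwiched R\'enyi capacity of a channel $a\mapsto\rho_a$ has the two forms \cite{MO}
\begin{equation}
\widetilde C_\alpha\triangleq\max_p\widetilde I_\alpha(\rho_{AY}\|p)=\min_\sigma\max_a\widetilde D_\alpha(\rho_a\|\sigma),\label{eq:cap}
\end{equation}
where $p$ is the PMF of the input $A$.

\section{Results}\label{sec:results}

We begin with the quantum counterpart of \eqref{eq:blp}. In the statements below, $C$ denotes a universal constant.

\begin{Theorem}\label{thm:main}
Let $\beta\in[-1,1)$. For every race and all states $\rho_x$,
\[
0\le\log c+\widetilde I_\alpha(\rho_{XY}\|r)-V_\beta\le C\bigl(\sqrt{N\eta}+\eta\bigr).
\]
In particular, if $n$ independent copies of a race and its side information are pooled into one race on $\set X^n$, then its value is
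\[
n\bigl[\log c+\widetilde I_\alpha(\rho_{XY}\|r)\bigr]-O\bigl(\sqrt{n\log n}\bigr).
\]
\end{Theorem}

The schedule that we use announces the bits of a random hash of the winner, which in the pooled race is a hash of all $n$ results. It does not depend on $p$, $o$, $\beta$, or the states. Theorem~\ref{thm:main} rests on an operator inequality in which none of these appear.

\begin{Theorem}\label{thm:operator}
There is a random schedule, depending only on $\set X$ and $N$, such that for every positive definite operator bet $(Z_x)$, some strategy with $B>0$ satisfies
\begin{equation}
\Eop_x[1/B]\le2^{C\sqrt{N\eta}}\,Z_x^{-1}\qquad\text{for all }x\in\set X.\label{eq:operator}
\end{equation}
\end{Theorem}

Conversely, every strategy with $B>0$ satisfies $\Eop_x[1/B]\ge Z_x^{-1}$ for the operator bet $Z_x=\Eop_x[B]$, by the operator Jensen inequality \cite{HP}. Thus \eqref{eq:operator} is optimal apart from its prefactor. Up to that factor, a gambler with $\beta\in[-1,1)$ does as well as if she could stake the observable $Z_x$ on each horse and have only the winner's observable measured.

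We next turn to Kelly's private wire. A total of $T$ independent races are run in succession, each between two equally likely horses paying $2$ for $1$. An insider knows all the results beforehand and encodes them into $n$ uses of a channel $a\mapsto\rho_a$ with a finite input alphabet $\set A$, where $|\set A|\ge2$. The gambler receives the $n$ systems before the first race. We assume that
\begin{equation}
n\log|\set A|\le T=O(n),\label{eq:enough}
\end{equation}
so that the wire is the bottleneck. Let $W_\beta(n)$ be the supremum of $U_\beta[S]$ over encoders and strategies.

\begin{Theorem}\label{thm:wire}
If $\beta\in[-1,1)$ and \eqref{eq:enough} holds, then $\lim_{n\to\infty}W_\beta(n)/n=\widetilde C_\alpha$.
\end{Theorem}

The same method yields a coding theorem. A sender knows $X$, a receiver holds $Y$, and the two share classical randomness. In each of a bounded number of rounds, the receiver may measure. He then either stops with an output or sends a classical message, which the sender answers with one bit. The output must equal $X$ with probability one. Let $L$ be the number of bits sent by the sender.

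\begin{Theorem}\label{thm:coding}
Let $s\in(0,1]$ and $\alpha=1/(1+s)$. With the infimum taken over all such protocols,
\[
0\le\inf\frac1s\log\E[2^{sL}]-\widetilde H_\alpha(X|Y)\le C\bigl(N^{2/3}+\sqrt{N\eta}+\eta\bigr).
\]
\end{Theorem}

Our remaining results concern pure states $\rho_x=\proj{\psi_x}$. Define
\[
\set Z\triangleq\Bigl\{z\in[0,1]^{\set X}:\sum_xz_x\proj{\psi_x}\le I\Bigr\}.
\]
A sufficiently risk-averse gambler is then nearly in the position of a classical gambler whose budget constraint $\sum_xz_x\le1$ has been relaxed to $z\in\set Z$.

\begin{Theorem}\label{thm:pure}
For pure states, the following hold.
\begin{enumerate}
\item For every $z\in\set Z$, some schedule and strategy achieve $B\ge2^{-C\sqrt N}z_X$ with probability one.
\item For $\beta\in[-\infty,-1]$,
\[
0\le\max_{z\in\set Z}U_\beta[z_X\,o(X)]-V_\beta\le C\sqrt N.
\]
\item For a wire $a\mapsto\proj{\psi_a}$, for $\beta\in[-\infty,-1]$, and under \eqref{eq:enough},
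\[
\lim_{n\to\infty}\frac{W_\beta(n)}n=R_\infty\triangleq-\log\min_p\Bigl\|\sum_ap(a)\proj{\psi_a}\Bigr\|.
\]
\end{enumerate}
\end{Theorem}

It follows that the formula of Theorem~\ref{thm:main} does not extend to any $\beta<-1$. Take two equally likely horses at fair odds, with states $\cos\theta\,\ket0\pm\sin\theta\,\ket1$ and $0<\theta<\pi/4$. In $n$ pooled races, the choice $z_x=(2\cos^2\theta)^{-n}$ gives the sure rate $-\log\cos^2\theta$. The choice $\sigma=\proj0$ shows that $\widetilde I_\alpha\le-\frac\alpha{1-\alpha}\log\cos^2\theta$, which is smaller if $\alpha<1/2$. We do not determine the value for mixed states and $\beta<-1$.

Finally, measuring between races cannot be replaced by better coding. The trine channel has three pure qubit states with pairwise overlaps of modulus $1/2$ and with average $I/2$, so $R_\infty=1$.

\begin{Proposition}\label{prop:trine}
Over the trine channel, a gambler who completes all her measurements before the first race has $U_\beta[S]\le n\log(3/2)$ for every encoder and every $\beta\le-1$.
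\end{Proposition}

\section{Proofs}\label{sec:proofs}

We need three auxiliary propositions. The first relates operator bets to $\widetilde I_\alpha$, in the spirit of the variational formulas for measured divergences \cite{BFT}. For a family $Z=(Z_x)$ of positive definite operators, let
\[
u(Z)\triangleq\frac1\beta\log\sum_xp(x)\tr\rho_x\bigl(Z_x/r(x)\bigr)^\beta,
\]
and let $u(Z)\triangleq\sum_xp(x)\tr\rho_x\log(Z_x/r(x))$ if $\beta=0$.

\begin{Proposition}\label{prop:bets}
Let $\beta\in[-1,1)$, and for each $x$ let $\{M_{x,b}\}_b$ be a measurement with outcomes $b\ge0$.
\begin{enumerate}
\item If \eqref{eq:budget} holds, then $U_\beta[B/r(X)]\le\widetilde I_\alpha(\rho_{XY}\|r)$.
\item If $B>0$ and $\Eop_x[1/B]\le\Gamma Z_x^{-1}$ for all $x$, then $U_\beta[B/r(X)]\ge u(Z)-\log\Gamma$.
\item Some positive definite operator bet has $u(Z)\ge\widetilde I_\alpha(\rho_{XY}\|r)-2\eta-3$.
\end{enumerate}
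\end{Proposition}

\begin{proof}
For Claim~1, fix a positive definite state $\sigma$, and put
\[
P(x,b)\triangleq p(x)\tr\rho_xM_{x,b},\qquad Q(x,b)\triangleq r(x)\tr\sigma M_{x,b}.
\]
Consider the classical race whose horses are the pairs $(x,b)$ with $M_{x,b}\ne0$, with winning probabilities $P$ and odds $1/Q$. The stakes $Q(x,b)\,b/r(x)$ sum to at most one by \eqref{eq:budget}, and they return $B/r(X)$. By \cite[Theorem~6 and Proposition~2]{BLP}, their utility is at most the classical R\'enyi divergence $D_\alpha(P\|Q)$. By data processing, this is at most $\widetilde D_\alpha(\rho_{XY}\|r\otimes\sigma)$. Take the infimum over $\sigma$.

For Claim~2, let $f(t)=-t^{-\beta}/\beta$, or $f(t)=\log t$ if $\beta=0$. Since $|\beta|\le1$, this function is operator concave and operator monotone. The operator Jensen inequality \cite{HP} therefore gives
\[
\Eop_x[f(1/B)]\le f\bigl(\Eop_x[1/B]\bigr)\le f(\Gamma Z_x^{-1}).
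\]
Take the trace against $p(x)r(x)^{-\beta}\rho_x$, and sum over $x$.

For Claim~3, let $u^*$ be the supremum of $u$ over positive definite operator bets. The set $\{Z:u(Z)>u^*\}$ is convex, because $t^\beta/\beta$ and $\log t$ are operator concave. Its image under $Z\mapsto\sum_xZ_x$ is disjoint from the set of Hermitian operators that are at most $I$. A separating functional is bounded above on the latter set and is thus positive. Hence there is a state $\sigma$ such that $u(Z)>u^*$ implies $\sum_x\tr\sigma Z_x\ge1$. Since $u(tZ)=u(Z)+\log t$, every positive definite family satisfies
\begin{equation}
u(Z)\le u^*+\log\sum_x\tr\sigma Z_x.\label{eq:sep}
\end{equation}

Round the eigenvalues of $(\sigma+I/d)/2$ up to powers of two, and normalize. This gives a state $\tau\ge\sigma/4$ with $v\le1+\log2d$ distinct eigenvalues, so $\log v\le\eta$. With $\hat\rho_x$ as in \eqref{eq:pinch}, let
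\[
Z_x\triangleq r(x)\bigl(p(x)\hat\rho_x\bigr)^\alpha\bigl(r(x)\tau\bigr)^{-\alpha},\qquad q\triangleq\sum_x\tr\tau Z_x.
\]
Apply \eqref{eq:sep} to $(Z_x+\epsilon I)$, and let $\epsilon$ tend to zero. These operators commute with $\tau$, so $\rho_x$ may be replaced by $\hat\rho_x$ in $u$. As $\alpha\beta=\alpha-1$, the left side tends to $\frac1\beta\log q$ if $\beta\ne0$. Consequently,
\[
u^*+2\ge\Bigl(\frac1\beta-1\Bigr)\log q=\widetilde D_\alpha(\hat\rho_{XY}\|r\otimes\tau).
\]
If $\beta=0$, then $q=1$ and the left side of \eqref{eq:sep} tends to $\widetilde D_1(\hat\rho_{XY}\|r\otimes\tau)$, so $u^*+2$ is again at least this divergence. Applying \eqref{eq:pinch} to each $\rho_x$ proves the claim.
\end{proof}

For $Z\ge0$, define $\|v\|_Z^2\triangleq\inf\{t\ge0:\proj v\le tZ\}$. This equals $\langle v|Z^{-1}|v\rangle$ on the range of $Z$ and is infinite elsewhere. It decreases when $Z$ increases, and $\|v\|^2_{tZ}=\|v\|_Z^2/t$. Moreover,
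\begin{equation}
\|Av\|_{AZA^\dagger}\le\|v\|_Z,\qquad\Bigl\|\sum_iv_i\Bigr\|^2_{\sum_iZ_i}\le\sum_i\|v_i\|_{Z_i}^2.\label{eq:norm}
\end{equation}
The first inequality is immediate. The second follows from $|\langle\varphi|v_i\rangle|\le\|v_i\|_{Z_i}\langle\varphi|Z_i|\varphi\rangle^{1/2}$ and the Cauchy--Schwarz inequality.

The next proposition is the key step. Once the field has been thinned at random, there is a decoder whose error vector is small even in the norm of a new operator bet. The gambler can therefore start afresh from the error vector. Put
\[
\kappa_0\triangleq42\,(N+2)^3(2N)^2(15+\ln d).
\]

\begin{Proposition}\label{prop:decoder}
Let $(Z_x)$ be an operator bet on a space $\set H$ of dimension at most $d$, and let $\delta\in(0,1]$. For $\set S\subseteq\set X$, let $\set R$ be a register with orthonormal basis $\ket0$ and $\ket{j,x}$, where $0\le j\le N+1$ and $x\in\set S$. To each $\set S$ and each map $\pi\colon\set X\to\{0,1\}^{2N}$, one can assign an isometry $\Phi\colon\set H\to\set H\otimes\set R$ and an operator bet $(R_x)_{x\in\set S}$ on $\set H\otimes\set R$ with the following property.

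Fix $x\in\set X$ and $\psi\in\set H$. Let $\set S$ contain $x$, and let it contain each other horse independently with probability $\delta$. Let $\pi$ be uniform and independent of $\set S$. Then $\Phi\psi=w+\xi$, where $w\in\bigoplus_j\set H\otimes\ket{j,x}$ and
\[
\E\|\xi\|_{R_x}^2\le\kappa_0\,\delta\,\|\psi\|_{Z_x}^2.
\]
\end{Proposition}

The proof is in the Appendix. We now iterate this proposition.

\begin{Proposition}\label{prop:predict}
Let $K\ge2$ and $T,\ell\ge1$ be integers, and let $\epsilon\in(0,1)$. Let $h\colon\set X\to\{1,\dots,K\}^T$ be a public, uniformly random map, and let the symbols of $h(X)$ be announced one at a time. For every positive definite operator bet $(Z_x)$, there is a strategy for betting on these symbols with $\Eop_x[1/B]\le\Gamma_TZ_x^{-1}$ for all $x$, where
\[
\Gamma_m\triangleq(1-\epsilon)^{-m}K^\ell\kappa^{\lfloor m/\ell\rfloor},\qquad\kappa\triangleq1+TK^2\kappa_0/\epsilon.
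\]
At each stage, the strategy either \emph{waits}, staking $1/K$ on every symbol, or \emph{predicts}, staking $1-\epsilon$ on one symbol and $\epsilon/K$ on each of the others.
\end{Proposition}

\begin{proof}
We show by induction on the number $m\le T$ of symbols that some strategy satisfies
\begin{equation}
\langle\psi|\Eop_x[1/B]|\psi\rangle\le\Gamma_m\|\psi\|_{Z_x}^2\qquad\text{for all $x$ and $\psi$}.\label{eq:ind}
\end{equation}
The induction covers every operator bet with at most $2^N$ horses on a space of dimension at most $d$. Vectors are not normalized, so they carry the probabilities of past outcomes. If $m\le\ell$, the gambler waits throughout, and \eqref{eq:ind} holds because $\|\psi\|\le\|\psi\|_{Z_x}$.

Let $m>\ell$. The gambler waits for $\ell$ stages. The set $\set S$ of horses that agree with the announcements is then distributed as in Proposition~\ref{prop:decoder}, with $\delta=K^{-\ell}$. She draws $\pi$ privately and applies $\Phi$. At stage $t>\ell$, she measures the register observable that has the value $h(x')_t$ on $\ket{j,x'}$ and the value $1$ on $\ket0$, and she predicts the outcome. She continues until a prediction fails. The event that none fails contributes at most $(1-\epsilon)^{-m}K^\ell\|\psi\|^2$ to the left side of \eqref{eq:ind}.

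Suppose that the first failure occurs at stage $t$, with the prediction $a\ne h(x)_t$. The measurements so far commute. Let $\Pi$ be the product of the projectors of their outcomes, which the gambler knows. Since $\Pi w=0$, her vector is
\[
\psi'\triangleq\Pi\Phi\psi=\Pi\xi.
\]
It lies in the range $\set H'$ of $\Pi\Phi$, which has dimension at most $d$. Let $\Pi'\le\Pi$ be the projector onto $\set H'$. The operators $Z'_{x'}\triangleq\Pi'R_{x'}\Pi'$, $x'\in\set S$, form an operator bet on $\set H'$. Since $\psi'=\Pi'\xi$, \eqref{eq:norm} gives $\|\psi'\|_{Z'_x}\le\|\xi\|_{R_x}$.

The gambler now follows the strategy for $(Z'_{x'})$ and $m-t$ symbols. The set $\set S$, the new bet, and $\psi'$ depend only on $\pi$ and on the first $t$ coordinates of $h$. The later coordinates are therefore still uniform, and the induction hypothesis applies. Summing over $t$ and $a$, we obtain
\[
\langle\psi|\Eop_x[1/B]|\psi\rangle\le\frac{K^\ell\|\psi\|^2}{(1-\epsilon)^m}+\sum_{t=\ell+1}^mK\cdot\frac{K^\ell}{(1-\epsilon)^t}\cdot\frac K\epsilon\cdot\Gamma_{m-t}\,\E\|\xi\|_{R_x}^2.
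\]
By Proposition~\ref{prop:decoder}, and because $\lfloor(m-t)/\ell\rfloor\le\lfloor m/\ell\rfloor-1$, the right side is at most
\[
(1-\epsilon)^{-m}K^\ell\bigl[1+(\kappa-1)\kappa^{\lfloor m/\ell\rfloor-1}\bigr]\|\psi\|_{Z_x}^2\le\Gamma_m\|\psi\|_{Z_x}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
Take $K=2$, $T=3N$, $\epsilon=1/(T+1)$, and $\ell=\lceil\sqrt{N\eta}\,\rceil$. Then $(1-\epsilon)^{-T}\le e$ and $\log\kappa=O(\eta)$, so $\log\Gamma_T=O(\sqrt{N\eta})$. The schedule announces the bits of $h(X)$ and then $X$ itself.

If $h$ is injective, the gambler follows Proposition~\ref{prop:predict} and knows the winner before the last stage. Otherwise, she stakes on each subcell in proportion to its size, which gives $B=1/|\set X|$. The second case has probability at most $2^{2N-T}=2^{-N}$. Hence
\[
\Eop_x[1/B]\le\Gamma_TZ_x^{-1}+I\le(\Gamma_T+1)Z_x^{-1}.\qedhere
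\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $U_\beta[S]=\log c+U_\beta[B/r(X)]$. The upper bound on $V_\beta$ follows from \eqref{eq:budget} and Claim~1 of Proposition~\ref{prop:bets}. For the lower bound, apply Theorem~\ref{thm:operator} to the bet of Claim~3, and use Claim~2. The statement about $n$ races follows from additivity, since then $N=O(n)$ and $\eta=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wire}]
For the converse, we may assume that the encoder is deterministic, because $\E[S^\beta]$ and $\E[\log S]$ are linear in it. The $T$ races form one staged race with $c=1$ and with $p=r$ uniform. Let $\sigma$ attain the minimum in \eqref{eq:cap}. Choosing $\sigma^{\otimes n}$ in the upper bound of Theorem~\ref{thm:main} gives $W_\beta(n)\le n\widetilde C_\alpha$.

For achievability with $\beta=0$, let $R<\widetilde C_1$. The first $\lfloor nR\rfloor$ results can be sent with vanishing error probability \cite{Holevo,SW}. Staking half the wealth on the decoded word and half uniformly gives $\E[\log S]\ge nR-o(n)$.

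Now let $\beta\ne0$. Let $p$ attain the maximum in \eqref{eq:cap}, and discard the letters of probability zero. By additivity and Claim~3 of Proposition~\ref{prop:bets}, applied with $r=p^{\otimes n}$, some operator bet $(Z_{\mathbf a})_{\mathbf a\in\set A^n}$ has $u(Z)\ge n\widetilde C_\alpha-O(\log n)$. For a type class $\set T$, let $q_{\set T}\triangleq p^{\otimes n}(\set T)$ and
\[
u_{\set T}\triangleq\frac1\beta\log\Bigl[\frac1{|\set T|}\sum_{\mathbf a\in\set T}\tr\rho_{\mathbf a}\bigl(|\set T|Z_{\mathbf a}\bigr)^\beta\Bigr].
\]
Then
\[
u(Z)=\frac1\beta\log\sum_{\set T}q_{\set T}^{1-\beta}2^{\beta u_{\set T}}\le\max_{\set T}u_{\set T}+\frac1\beta\log\sum_{\set T}q_{\set T}^{1-\beta}.
\]
The last term is a R\'enyi entropy of the type and is thus $O(\log n)$. Fix $\set T$ with $u_{\set T}\ge n\widetilde C_\alpha-O(\log n)$.

Since $|\set T|\le2^T$, there is an integer $k$ for which $\mu\triangleq k|\set T|2^{-T}$ lies between $12(T+2)$ and $12(T+2)+1$. Let $\set X\triangleq\set T\times\{1,\dots,k\}$, and give $x=(\mathbf a,i)$ the state $\rho_{\mathbf a}$ and the stake $Z_{\mathbf a}/k$. Apply Proposition~\ref{prop:predict} with $K=2$, $\epsilon=1/(T+1)$, and $\ell=\lceil\sqrt{n\log n}\,\rceil$, so that $\log\Gamma_T=O(\sqrt{n\log n})$.

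By the Chernoff bound, all $2^T$ preimages under $h$ have sizes in $[\mu/2,3\mu/2]$, except with probability at most $2^{T+1}e^{-\mu/12}\le1/2$. Condition $h$ on this event, which at most doubles $\Gamma_T$. If $X$ is uniform and independent of $h$, then Claim~2 of Proposition~\ref{prop:bets} gives
\[
U_\beta[2^TB]\ge u_{\set T}-\log(2\mu\Gamma_T).
\]

In the actual scheme, the insider draws $X=(\mathbf a,i)$ uniformly from the preimage of the word of results, and he sends $\mathbf a$. The races then announce the bits of $h(X)$, and $S=2^TB$. Given $h$, the PMF of $X$ is within a factor of two of the uniform PMF, which changes $U_\beta$ by at most $1/|\beta|$. Fixing the best $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
Let $\beta=-s$, and let $r$ be uniform. Given a protocol and the sender's input $x$, set $B=2^{-L}$ if the output is $x$ and $B=0$ otherwise. For every state $\sigma$, the number $\tr\sigma\Eop_x[B]$ is at most the probability that a receiver holding $\sigma$ outputs $x$ when the sender's bits are replaced by fair coin flips. Thus \eqref{eq:budget} holds. On the actual source, $B=2^{-L}$ almost surely, so Claim~1 of Proposition~\ref{prop:bets} gives the converse.

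For achievability, use Proposition~\ref{prop:predict} with
\[
k=\lceil N^{1/3}\rceil,\quad K=2^k,\quad T=\lceil3N/k\rceil,\quad\epsilon=\tfrac12,\quad\ell=\bigl\lceil\sqrt{N(k+\eta)}/k\bigr\rceil.
\]
The receiver acts as the gambler and reports his moves. When he waits, the sender sends the next symbol in $k$ bits. When he predicts, the sender says in one bit whether he is right, and she adds the symbol if he is not. Hence $2^L=1/B$. If $h$ is not injective, the sender instead sends $X$ in $N$ bits.

The protocol never errs. As in the proof of Theorem~\ref{thm:operator}, $\Eop_x[2^L]\le(\Gamma_T+1)Z_x^{-1}$. Moreover, $\log\kappa=O(k+\eta)$, so
\[
\log\Gamma_T\le T+k\ell+(T/\ell)\log\kappa=O\bigl(N^{2/3}+\sqrt{N\eta}\bigr).
\]
Claims~2 and~3 of Proposition~\ref{prop:bets} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $k=\lceil\sqrt N\,\rceil$ and $K=2^k$. Call a set of horses a \emph{group} if the Gram matrix $G$ of its states satisfies $\|G-I\|\le1/K$.

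We first show that if the winner lies in a known group that is divided into $K$ parts, then the gambler can name two parts, one of which contains the winner, and can restore her state once the correct part is announced. The measurement is a block version of the list-of-two measurement in \cite{DGL}.

Let $E_a$ be an isometry onto the span of the states in part $a$. If $\varphi$ and $\varphi'$ are vectors in the spans of two different parts, with coefficient vectors $\gamma$ and $\gamma'$, then
\[
|\langle\varphi|\varphi'\rangle|=|\gamma^\dagger(G-I)\gamma'|\le\frac{\|\gamma\|\,\|\gamma'\|}K\le\frac{\|\varphi\|\,\|\varphi'\|}{K-1}.
\]
Thus, for $a<a'$, the matrix
\[
G_{aa'}\triangleq\begin{pmatrix}I/(K-1)&E_a^\dagger E_{a'}\\E_{a'}^\dagger E_a&I/(K-1)\end{pmatrix},
\]
placed in the block rows and columns $a$ and $a'$, is positive semidefinite. These matrices sum to $E^\dagger E$, where $E\triangleq(E_1\cdots E_K)$ is injective. With $E^+$ its pseudoinverse, the operators $M_{aa'}\triangleq(E^+)^\dagger G_{aa'}E^+$ form a measurement on the range of $E$. The operator $E_i^\dagger M_{aa'}E_i$ equals $I/(K-1)$ if $i\in\{a,a'\}$ and is zero otherwise. Hence the outcome always contains the correct part $i$, and $M_{aa'}^{1/2}E_i$ is proportional to an isometry. Once $i$ is known, a unitary restores the state. By staking $1/2$ on each of the two parts, the gambler loses only a factor of two in $B$ per stage.

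We next divide $\set X$ into groups, using two results of Marcus, Spielman, and Srivastava \cite[Corollary~1.5 and Theorem~6.1]{MSS}:
\begin{enumerate}[(i)]
\item Vectors $v_i$ with $\sum_i\proj{v_i}=I$ and $\|v_i\|^2\le\delta$ can be divided into $m$ sets, on each of which $\|\sum\proj{v_i}\|\le(m^{-1/2}+\delta^{1/2})^2$. By adding short vectors, this extends to $\sum_i\proj{v_i}\le I$.
\item The indices of a Hermitian matrix $H$ with zero diagonal can be divided into $(6/\epsilon)^4$ sets whose principal submatrices have norm at most $\epsilon\|H\|$.
\end{enumerate}
Given $z\in\set Z$, let $z'_x\triangleq(z_x+2^{-N})/2$, so that $z'\in\set Z$. For $0\le j\le N+1$, let level $j$ consist of the horses with $2^{-j}\le z'_x<2^{1-j}$. On this level, $\sum\proj{\psi_x}\le2^jI$. By (i), the level splits into $2^j$ sets whose Gram matrices have norm at most $4$. By (ii), with $H=G-I$ and $\epsilon=1/(3K)$, it then splits into at most $2^j(18K)^4$ groups.

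The schedule first announces the group. On each group of level $j$, the gambler stakes $2^{-j}(18K)^{-4}/(N+2)$. The winner is then identified in $\lceil N/k\rceil$ stages, each with $K$ parts; note that subsets of groups are groups. With probability one,
\[
B\ge\frac{2^{-\lceil N/k\rceil}}{4(N+2)(18K)^4}\,z_X.
\]
This proves Claim~1 and the lower bound on $V_\beta$ in Claim~2.

For the upper bound, take any strategy, and let $z_x\triangleq1/\E[1/B|X=x]$, with $z_x\triangleq0$ if $p(x)=0$. If $z_x>0$, the Cauchy--Schwarz inequality gives, for every $\varphi$,
\[
|\langle\varphi|\psi_x\rangle|^2=\Bigl|\sum_{b>0}\langle\varphi|M_{x,b}|\psi_x\rangle\Bigr|^2\le\langle\varphi|\Eop_x[B]|\varphi\rangle/z_x.
\]
Hence $z_x\proj{\psi_x}\le\Eop_x[B]$, and $z\in\set Z$ by \eqref{eq:budget}. For $\beta\le-1$, Jensen's inequality gives $\E[B^\beta|X=x]\ge z_x^\beta$. This proves Claim~2, the case $\beta=-\infty$ being a limit.

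For Claim~3, the minimax theorem gives
\[
R_\infty=-\log\max_\sigma\min_a\langle\psi_a|\sigma|\psi_a\rangle=\widetilde C_{1/2}.
\]
Since $U_\beta\le U_{-1}$, the converse follows from Theorem~\ref{thm:wire}. For achievability, let $p$ attain $R_\infty$, and take $\set X=\set A^n$, $N=\lceil n\log|\set A|\rceil$, and $z=2^{nR_\infty}p^{\otimes n}\in\set Z$. If $g$ is the size of the largest group in the above partition, then
\[
2^{nR_\infty-1}\le\sum_xz'_x\le2(N+2)(18K)^4g.
\]
Let $t=\lfloor(\log g)/k\rfloor$; then $kt\le T$ by \eqref{eq:enough}. The insider maps the first $kt$ results injectively into that group. The gambler treats each block of $k$ races as one stage with $K$ parts, and she bets evenly on the remaining races. With certainty, $S=(K/2)^t\ge2^{nR_\infty-O(\sqrt n)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trine}]
We adapt the overlap argument of \cite[Theorem~6]{DGL}. It suffices to treat $\beta=-1$ and a deterministic encoder. Let $\psi_m$ be the state sent for the word of results $m$, and let $P(y|m)$ be the law of the measurement outcome. The stakes multiply to some $b(m|y)$ with $\sum_mb(m|y)\le1$. By the Cauchy--Schwarz inequality, used twice,
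\[
\E[1/S]=\sum_{y,m}\frac{2^{-2T}P(y|m)}{b(m|y)}\ge\sum_y\Bigl[\sum_m2^{-T}\sqrt{P(y|m)}\Bigr]^2\ge2^{-2T}\sum_{m,m'}|\langle\psi_m|\psi_{m'}\rangle|.
\]
The right side is the quadratic form of $[(I+\mathbf 1)/2]^{\otimes n}$ at the PMF of the codeword, where $\mathbf 1$ is the $3\times3$ all-ones matrix. Since $(I+\mathbf 1)/2\ge\frac23\mathbf 1$ in the semidefinite order, it is at least $(2/3)^n$.
\end{proof}

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:decoder}]
Put $J=N+2$, $M=2N$, and $\Lambda=15+\ln d$. The operators $(Z_x+2^{-N}I)/2$ form an operator bet. For $0\le j<J$, let $P_{x,j}$ be their spectral projectors for the interval $[2^{-j},2^{1-j})$. For the fixed $x$ and $\psi$, let $v_j\triangleq P_{x,j}\psi$. Then $\psi=\sum_jv_j$, and
\begin{equation}
\sum_{x'\in\set X}P_{x',j}\le2^jI,\qquad\sum_j2^j\|v_j\|^2\le4\|\psi\|_{Z_x}^2.\label{eq:levels}
\end{equation}

\emph{The decoder.} We use a coherent form of sequential decoding \cite{GLM}. For $x'\in\set S$, the \emph{test} $(j,x')$ is the unitary that exchanges the register states $\ket0$ and $\ket{j,x'}$ on the range of $P_{x',j}$ and otherwise does nothing. Order the tests by increasing $j$, and for equal $j$ lexicographically by $\pi(x')$, breaking ties by a fixed rule. The isometry $\Phi$ appends $\ket0$ and applies all tests in this order.

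For a binary string $\omega$ of length $|\omega|\in\{1,\dots,M\}$, let $\set S_\omega$ be the set of $x'\in\set S$ for which $\pi(x')$ begins with $\omega$. The tests $(j,x')$ with $x'\in\set S_\omega$ are consecutive; we call them the \emph{run} $(j,\omega)$. Let $V_{j,\omega}$ be their product, and let $C_{j,\omega}$ be the product of all later tests. Both are $I$ if the run is empty. Define
\[
F_{j,\omega}v\triangleq(V_{j,\omega}-I)(v\otimes\ket0).
\]
This operator has norm at most $2$, and it depends only on $\set S_\omega$ and on the restriction of $\pi$ to $\set S_\omega$. It satisfies the following form of Gao's union bound \cite{Gao}:
\begin{equation}
\|F_{j,\omega}v\|^2\le4\sum_{x'\in\set S_\omega}\|P_{x',j}v\|^2.\label{eq:union}
\end{equation}
To see this, number the projectors of the run $P_1,P_2,\dots$ and their register states $\ket1,\ket2,\dots$. Put $\varphi_i=P_i(I-P_{i-1})\cdots(I-P_1)v$, and write $F$ for $F_{j,\omega}$. Then $Fv=\sum_i\varphi_i\otimes(\ket i-\ket0)$, so $\sum_i\|\varphi_i\|^2\le\|Fv\|^2$. By unitarity,
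\[
\|Fv\|^2=-2\operatorname{Re}\langle v\otimes0|Fv\rangle=2\operatorname{Re}\sum_i\langle P_iv|\varphi_i\rangle\le2\Bigl(\sum_i\|P_iv\|^2\Bigr)^{1/2}\|Fv\|,
\]
which gives \eqref{eq:union}.

\emph{The new bet.} Let $\bar\omega$ be $\omega$ with its last bit flipped, and let $\theta_\omega\triangleq\delta2^{-|\omega|}$. For a triple $t=(j,j',\omega)$ with $j'\le j$, and for $x'\in\set X$, define
\[
A_{x',t}\triangleq\frac{F_{j',\bar\omega}P_{x',j}F_{j',\bar\omega}^\dagger}{\theta_\omega2^j},\qquad\hat A_{x',t}\triangleq A_{x',t}(I+A_{x',t})^{-1},\qquad\lambda_t\triangleq\max\Bigl\{1,\Bigl\|\sum_{x'\in\set S_\omega}\hat A_{x',t}\Bigr\|\Bigr\}.
\]
For $x'\in\set S$, let
\[
R_{x'}\triangleq2^{-N-1}I+\frac1{2J^2M}\sum_{t:\,x'\in\set S_\omega}\frac{2^{-|\omega|}}{\lambda_t}\,C_{j',\bar\omega}\hat A_{x',t}C_{j',\bar\omega}^\dagger.
\]
Since $\sum_t2^{-|\omega|}\le J^2M$, the definition of $\lambda_t$ shows that $\sum_{x'\in\set S}R_{x'}\le I$.

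\emph{The error vector.} Suppose first that another horse of $\set S$ has the same $\pi$-value as $x$. This has probability at most $\delta2^{N-M}$. In this case, take $w=0$ and $\xi=\Phi\psi$. Since $R_x\ge2^{-N-1}I$, the contribution to $\E\|\xi\|_{R_x}^2$ is at most $2\delta\|\psi\|^2$.

Otherwise, $\set S\setminus\{x\}$ is the disjoint union of the sets $\set S_{\bar\omega}$, where $\omega$ ranges over the nonempty prefixes of $\pi(x)$. Fix $j$. The tests that precede $(j,x)$ then split into consecutive pieces, with products $V_1,\dots,V_m$. Each piece is either a run $(j',\bar\omega)$, with $j'\le j$ and $\omega$ such a prefix, or a single test $(j',x)$ with $j'<j$. Let $C_i$ be the product of all tests after piece $i$, and let $C_0$ be the product of all tests. Then
\[
C_0=C_m+\sum_{i=1}^mC_i(V_i-I).
\]
Apply this identity to $v_j\otimes\ket0$. The test $(j,x)$ maps that vector to $v_j\otimes\ket{j,x}$, which all later tests fix. The single tests $(j',x)$ contribute nothing, because $P_{x,j'}v_j=0$. Summing over $j$ gives $\Phi\psi=w+\xi$ with
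\[
w=\sum_jv_j\otimes\ket{j,x},\qquad\xi=\sum_tC_{j',\bar\omega}F_{j',\bar\omega}v_j,
\]
where the last sum is over a subset of the triples with $x\in\set S_\omega$.

On the range of $A_{x,t}$ we have $\hat A_{x,t}^{-1}=I+A_{x,t}^{-1}$. The first inequality in \eqref{eq:norm} thus yields
\[
\|F_{j',\bar\omega}v_j\|^2_{\hat A_{x,t}}\le\|F_{j',\bar\omega}v_j\|^2+\theta_\omega2^j\|v_j\|^2.
\]
Using both inequalities in \eqref{eq:norm}, we conclude that
\begin{equation}
\|\xi\|_{R_x}^2\le2J^2M\sum_{t:\,x\in\set S_\omega}2^{|\omega|}\lambda_t\bigl(\|F_{j',\bar\omega}v_j\|^2+\theta_\omega2^j\|v_j\|^2\bigr).\label{eq:xi}
\end{equation}

\emph{The expectation.} The right side of \eqref{eq:xi} is defined and nonnegative for all $(\set S,\pi)$, so we may bound its expectation without excluding the first case. Condition on $\pi(x)$, fix a triple $t$ in the sum, and write $\theta=\theta_\omega\le1/2$ and $F=F_{j',\bar\omega}$.

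Condition further on $\set S_{\bar\omega}$ and on the restriction of $\pi$ to it. This fixes $F$ and all the operators $\hat A_{x',t}$. Each horse outside $\set S_{\bar\omega}\cup\{x\}$ now lies in $\set S_\omega$ independently, with probability $\theta/(1-\theta)\le2\theta$. The operators $\hat A_{x',t}$ lie between $0$ and $I$, and they are supported on the range of $F$, which has dimension at most $d$. By \eqref{eq:levels},
\[
\sum_{x'\in\set X}\hat A_{x',t}\le\sum_{x'\in\set X}A_{x',t}\le\frac{FF^\dagger}\theta\le\frac4\theta I.
\]
Their sum over $\set S_\omega\setminus\{x\}$ therefore has conditional mean at most $8I$. The matrix Chernoff bound \cite[Theorem~5.1.1]{Tropp} states that a sum $\Sigma$ of independent $d\times d$ matrices between $0$ and $I$ satisfies $\E\|\Sigma\|\le(e-1)\|\E\Sigma\|+\ln d$. Hence the conditional mean of $\lambda_t$ is at most $1+8(e-1)+\ln d\le\Lambda$.

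It remains to average over $\set S_{\bar\omega}$, which contains each horse other than $x$ with probability $\theta$. By \eqref{eq:union}, \eqref{eq:levels}, and $j'\le j$,
\[
\E\|Fv_j\|^2\le4\theta2^{j'}\|v_j\|^2\le4\theta2^j\|v_j\|^2.
\]
Each term of the sum in \eqref{eq:xi} thus has mean at most $5\Lambda\delta2^j\|v_j\|^2$. There are at most $JM$ terms for each $j$. By \eqref{eq:levels}, and adding the contribution of the first case,
\[
\E\|\xi\|_{R_x}^2\le\bigl(40J^3M^2\Lambda+2\bigr)\,\delta\,\|\psi\|_{Z_x}^2\le\kappa_0\,\delta\,\|\psi\|_{Z_x}^2.\qedhere
\]
\end{proof}

\end{document}
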